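# Dynamic Pricing over Finitely Many Demand Models: An Integral Test for Bounded Regret and the Exact Cost of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to successive customers whose demand curve is one of $N$ known candidates. Regret is known to stay bounded when the optimal prices tell the candidates apart. We drop this assumption and determine the optimal regret, including its leading constant, for every finite family of continuous demand curves with values in $(0,1)$. The minimax regret is $W+O(\sqrt{1+W})$, where $W$ is the value of a deterministic program, and a likelihood ratio policy attains it. This gives a necessary and sufficient condition for bounded regret. When the optimal revenues are distinct, the condition is the convergence of explicit one-dimensional integrals. For two curves we find the optimal Bayesian regret to within an additive constant. The dichotomy between bounded and logarithmic regret, which holds for finitely many prices, fails on a price interval: regret can be bounded although an optimal price is uninformative, and a continuum of intermediate rates occurs.

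## I. Introduction

A seller with unlimited stock must often choose prices before knowing how customers respond to them. Each offer earns revenue and also reveals something about the demand curve. The seller's loss against an informed competitor is called regret. We ask when this loss can be kept bounded as the number $T$ of customers grows, and how large it must be otherwise.

### A. Dynamic Pricing as a Bandit with a Continuum of Dependent Arms

Rothschild [1] treated prices as the arms of a bandit. McLennan [2] studied an interval of prices and two possible demand curves, and showed that an optimal discounting seller may fail to learn which curve holds. For this binary model, Harrison, Keskin and Zeevi [3] obtained bounded regret with a myopic Bayesian policy that is kept away from the price at which the curves cross.

Tehrani, Zhai and Zhao [4] removed the prior and allowed $N$ curves. Their main theorem states that a policy based on the likelihood ratio test (LRT) has bounded regret, provided all $N$ curves take different values at each of the $N$ optimal prices.

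The obstacle that this assumption excludes is a *rival*: a curve that agrees with the true one at the true optimal price but earns more elsewhere. With finitely many prices, a rival forces logarithmic regret [5], [6], because every price that tests it loses a fixed amount. On an interval, the seller can test a rival ever closer to the optimal price. Information then arrives more slowly, but it may also become cheaper. The balance between these two effects determines the regret.

### B. Main Results

Let $g_i(p)$ be the revenue lost at price $p$ under model $i$, and let $I_{ij}(p)$ be the Kullback–Leibler information that $p$ gives against model $j$. Define

$$
c_{ij}(x)=\min_{p:\,I_{ij}(p)>0}\frac{g_i(p)+x}{I_{ij}(p)},\qquad J_{ij}(T)=\int_{1/T}^{1}\frac{c_{ij}(x)}{x}\,dx. \tag{1}
$$

Thus $c_{ij}(x)$ is the cheapest cost of a unit of information when each customer used for testing carries an extra charge $x$.

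1. **Arbitrary finite families (Theorem 3).** With no assumption on informative prices or on uniqueness of optimal prices, the minimax regret is $W(T)+O(\sqrt{1+W(T)})$ for a deterministic program $W$. Bounded regret is achievable exactly when $W$ is bounded.
2. **The integral test (Theorem 4).** Under a condition that holds whenever $N=2$ or the optimal revenues are distinct, $W$ can be replaced by a linear program. Bounded regret is then achievable if and only if $\int_0^1c_{ij}(x)\,dx/x<\infty$ for every model $i$ and each of its rivals $j$.
3. **Two models (Theorems 1 and 2).** If model 1 is a rival of model 0, which has prior probability $q_0\in(0,1)$, the optimal Bayesian regret is $q_0J_{01}(T)+O(1)$. A policy that does not use the prior attains it.

Under the assumption of [4] there are no rivals, so the test holds vacuously. Section VI gives families with bounded regret despite a rival, and families with minimax regret of order $(\log T)^a$ for any $0<a<1$, or $\log\log T$.

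### C. Related Work

The closest earlier results concern finitely many arms. Agrawal, Teneketzis and Anantharam [5] introduced the set of rivals for a finite parameter space and found the optimal coefficient of $\log T$. Panaganti and Kalathil [6] and Jun and Zhang [7] gave finite-time bounds that are constant without rivals and logarithmic with them. Jun and Zhang also showed that models sharing an optimal arm and its mean can force a $\log\log T$ term; Example 3 is a continuum counterpart of that effect. Lattimore and Munos [8] studied bounded regret for more general parameter spaces. Cheung, Simchi-Levi and Wang [9] studied finitely many demand curves with a limit on price changes.

The program of Graves and Lai [10], developed further in [11], identifies the optimal regret up to $o(\log T)$. For a single rival its value is $c_{ij}(0+)$. When this value is zero, that theory does not decide whether regret is bounded. The decision-estimation bounds of Foster, Golowich and Han [12] cover general decision spaces, but lose logarithmic factors. Our programs are multi-stage versions of those in [5] and [10], and our error terms are of lower order however slowly the regret diverges. We know of no earlier result of this precision for a continuum of prices.

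We borrow several ideas. Lower bounds by change of measure go back to Lai and Robbins [13]. Running the experiment designed for the currently favored model is due to Chernoff [14]. Choosing actions by a ratio of regret to information is the principle of information-directed sampling [15]. An integral test for finitely many expected mistakes appears in a different problem, social learning, in Rosenberg and Vieille [16].

## II. Problem Statement

Prices lie in a compact set $\mathcal P\subset[0,1]$, such as an interval or a finite menu. The seller knows $N\ge2$ distinct continuous functions $\rho_0,\dots,\rho_{N-1}:\mathcal P\to(0,1)$. Under model $i$, customer $t$ accepts the price $p_t$ with probability $\rho_i(p_t)$. The outcome is $y_t\in\{0,1\}$, with likelihood $f_i(y_t|p_t)$. Policies may randomize and, unless stated otherwise, may depend on the horizon $T\ge2$.

Let $r_i^*=\max_p p\rho_i(p)$ and $g_i(p)=r_i^*-p\rho_i(p)\in[0,1]$. Let $O_i=\{p:g_i(p)=0\}$, and fix $p_i^*\in O_i$. The regret and the minimax regret are

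$$
\Delta_i(T)=\mathbb E_i\sum_{t=1}^Tg_i(p_t),\qquad \Delta^*(T)=\inf_{\text{policies}}\max_i\Delta_i(T).
$$

We say that *bounded regret is achievable* if a single policy, not depending on $T$, has $\sup_{i,T}\Delta_i(T)<\infty$.

The letter $C$ denotes a positive constant that depends only on $\mathcal P$ and the curves, and may change from line to line. For a finite measure $\nu$ on $\mathcal P$, we write $g_i(\nu)$ and $I_{ij}(\nu)$ for the integrals against $\nu$.

Put $L_{ij}(t)=\sum_{s\le t}\log\frac{f_i(y_s|p_s)}{f_j(y_s|p_s)}$. Under model $i$, the process $e^{-L_{ij}(t)}$ is a martingale of mean one, and a change of measure gives

$$
\Delta_j(T)=\mathbb E_i\sum_{t=1}^Te^{-L_{ij}(t-1)}g_j(p_t). \tag{2}
$$

An increment $Z$ of $L_{ij}$ at price $p$ has mean $I_{ij}(p)$ under model $i$. Let $\kappa=\min_{i,p}\min\{\rho_i(p),1-\rho_i(p)\}$ and $\sigma=1/(2\kappa^2)$. We have $|Z|\le|\rho_i(p)-\rho_j(p)|/\kappa$, and Pinsker's inequality gives $I_{ij}\ge2(\rho_i-\rho_j)^2$. Hence

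$$
|Z|\le\sigma,\qquad Z^2\le\sigma I_{ij}(p). \tag{3}
$$

We also use Ville's inequality: a nonnegative supermartingale starting at 1 ever reaches $z>0$ with probability at most $1/z$.

Call $j\ne i$ *hidden at* $i$ if $\rho_j=\rho_i$ on $O_i$. In that case $r_j^*\ge r_i^*$. A hidden model is a *rival* of $i$ if $r_j^*>r_i^*$, and a *twin* of $i$ if $r_j^*=r_i^*$. Let $B_i$ be the set of rivals of $i$. A rival has $g_j>0$ on $O_i$, so by compactness there is $\eta\in(0,1]$ with

$$
g_i(p)+g_j(p)\ge\eta\qquad\text{for all }i,\ j\in B_i,\ p\in\mathcal P. \tag{4}
$$

For $x>0$ the minimum in (1) is attained, and $c_{ij}$ is nondecreasing and concave, hence continuous. Also

$$
J_{ij}(T)=\int_0^{\log T}c_{ij}(e^{-s})\,ds\le c_{ij}(1)\log T .
$$

## III. The Bayesian Approach

In this section and the next, $N=2$ and model 1 is a rival of model 0. (If neither is a rival of the other, Theorem 4 gives bounded regret.) We omit the subscript $01$ from $L,I,c,J$. The Bayesian regret for a prior $(q_0,q_1)$ is $q_0\Delta_0+q_1\Delta_1$, so we first bound weighted sums of the two regrets from below.

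Define the information collected while $L$ is below a level $a$:

$$
U(a)=\mathbb E_0\sum_{t=1}^TI(p_t)\mathbf 1\{L(t-1)<a\}.
$$

**Lemma 1.** *For every policy and every $a\ge0$,*

$$
a-\sigma-\mathbb E_0\big(a-L(T)\big)^+\le U(a)\le a+\sigma+1 .
$$

*Proof.* Let $F(z)=z$ for $z\le0$ and $F(z)=1-e^{-z}$ for $z>0$. Both $F(z)$ and $z-F(z)$ are convex functions of $e^{-z}$.

Fix $b\in\mathbb R$. Let $d_t$ be the conditional mean under model 0, given the past and $p_t$, of $F(L(t)-b)-F(L(t-1)-b)$. Since $e^{-L}$ is a martingale, Jensen's inequality gives $0\le d_t\le I(p_t)$. By (3), $d_t=I(p_t)$ if $L(t-1)\le b-\sigma$, and $d_t=0$ if $L(t-1)\ge b+\sigma$. Moreover,

$$
\mathbb E_0\sum_td_t=\mathbb E_0F(L(T)-b)-F(-b).
$$

For the upper bound take $b=a+\sigma$ and use $F\le1$. For the lower bound take $b=a-\sigma$ and use $\min\{z,0\}\le F(z)\le z$. ∎

We apply the lemma one level at a time. Let $h\ge0$ be nonincreasing, right-continuous, and equal to a constant $h_0$ on $(-\infty,0)$. For $0\le y<h_0$, write $\{h>y\}=(-\infty,a_y)$, where $a_y\in[0,\infty]$. Fubini's theorem gives

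$$
\mathbb E_0\sum_tI(p_t)h(L(t-1))=\int_0^{h_0}U(a_y)\,dy,\qquad \int_0^{h_0}\min\{a_y,a\}\,dy=\int_0^ah(\ell)\,d\ell. \tag{5}
$$

**Theorem 1.** *For every policy and every $\beta\in(0,1]$,*

$$
\Delta_0(T)+\beta\Delta_1(T)\ge J(T)-C\log(2/\beta).
$$

*Proof.* Put $s=\log\max\{1,4c(1)/(\beta\eta)\}$ and $a^*=\log T-s$. If $a^*<0$, then $J(T)\le c(1)s$ and the claim is trivial. We may therefore assume $a^*\ge0$, and also $\Delta_0\le J(T)\le c(1)\log T$.

We first bound the cost of one round. Let $x=x(\ell)=\frac\beta2\min\{1,e^{-\ell}\}$ and $h(\ell)=c(\eta x(\ell))$. By (4) and (1), at every price,

$$
g_0+\tfrac\beta2e^{-\ell}g_1\ge(1-x)g_0+\eta x\ge(1-x)c(\eta x)I\ge\big(h(\ell)-c(1)x(\ell)\big)I .
$$

Since $x(\ell)=\frac\beta2\int_0^\infty e^{-a}\mathbf 1\{\ell<a\}\,da$, Lemma 1 gives $\mathbb E_0\sum_tI(p_t)x(L(t-1))\le C$. By (2),

$$
\Delta_0+\tfrac\beta2\Delta_1\ge\mathbb E_0\sum_tI(p_t)h(L(t-1))-C. \tag{6}
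$$

Next we bound $U$ from below. Let $A=\{\sum_tg_0(p_t)\le\eta T/2\}$. On $A$, (4) gives $\sum_tg_1(p_t)\ge\eta T/2$. By Markov's inequality,

$$
\Pr\nolimits_0(A^c)\le\frac{2\Delta_0}{\eta T},\qquad \Pr\nolimits_1(A)\le\frac{2\Delta_1}{\eta T}.
$$

Bound $(a-L(T))^+$ by $e^{a-L(T)}$ on $A$ and by $a+e^{-L(T)}$ on $A^c$. For $0\le a\le a^*$ this yields

$$
\mathbb E_0(a-L(T))^+\le e^a\Pr\nolimits_1(A)+a\Pr\nolimits_0(A^c)+1\le\frac{\beta\Delta_1}{2c(1)}+C,
$$

because $(\log T)^2/T$ is bounded. By Lemma 1 and the monotonicity of $U$,

$$
U(a)\ge\min\{a,a^*\}-\frac{\beta\Delta_1}{2c(1)}-C\qquad(0\le a\le\infty).
$$

Insert this in (5) and (6), using $h_0\le c(1)$. With $s'=\log(2/(\beta\eta))$ we obtain

$$
\Delta_0+\beta\Delta_1\ge\int_0^{a^*}c(e^{-\ell-s'})\,d\ell-C\ge J(T)-c(1)(s+s')-C .
$$

Finally, $s+s'\le C\log(2/\beta)$. ∎

## IV. The Non-Bayesian Approach

### A. The Cost-Ratio LRT Policy

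Let $p(x)$ be a minimizer in the definition of $c(x)$. The policy uses the current likelihood ratio of the rival as the charge $x$:

$$
p_t=\begin{cases}p_1^*,&L(t-1)<0,\\ p\big(e^{-L(t-1)}\big),&0\le L(t-1)<\log T,\\ p_0^*,&L(t-1)\ge\log T.\end{cases}
$$

As the rival becomes less plausible, delay matters less, and the seller moves to cheaper and slower tests.

### B. Optimality

**Theorem 2.** *The cost-ratio LRT policy has $\Delta_0(T)\le J(T)+C$ and $\Delta_1(T)\le C$. For every fixed prior with $q_0,q_1>0$, the optimal Bayesian regret is $q_0J(T)+O(1)$. Moreover,*

$$
J(T)-C\log(2+J(T))\le\Delta^*(T)\le J(T)+C .
$$

*Proof.* By (2), $\Delta_0+\Delta_1=\mathbb E_0\sum_t[g_0(p_t)+e^{-L(t-1)}g_1(p_t)]$. We split the sum by the three cases of the policy.

When $L(t-1)\ge\log T$, the term is at most $1/T$.

When $L(t-1)<0$, the term is at most 1. We have $I(p_1^*)>0$ because $p_1^*\rho_1(p_1^*)>r_0^*$. The expected number of such rounds is therefore $U(0)/I(p_1^*)\le C$.

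In the remaining rounds the term is at most $c(e^{-L(t-1)})I(p_t)$. Apply (5) and Lemma 1 with $h(\ell)=c(\min\{1,e^{-\ell}\})\mathbf 1\{\ell<\log T\}$. These rounds contribute at most $J(T)+c(1)(\sigma+1)$.

Thus $\Delta_0+\Delta_1\le J(T)+C$. Subtracting Theorem 1 with $\beta=1/2$ gives $\Delta_1\le C$. The Bayesian lower bound follows from Theorem 1 with $\beta=\min\{1,q_1/q_0\}$. The minimax lower bound follows with $\beta=1/(1+J(T))$. ∎

## V. Extension to an Arbitrary Finite Family

### A. The Scheduled LRT Policy

With more than two models, one price may test several alternatives, and the tests must be planned together. Since the curves are distinct, we can fix a distribution $\mu^{\mathrm x}$ on $\mathcal P$ and $\gamma\in(0,1]$ with $I_{ij}(\mu^{\mathrm x})\ge\gamma$ for all $i\ne j$.

A *schedule* is a fixed sequence $\mu_1,\mu_2,\dots$ of probability distributions on $\mathcal P$. Its running totals are

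$$
G_j(t)=\sum_{s\le t}g_j(\mu_s),\qquad K_{ij}(t)=\sum_{s\le t}I_{ij}(\mu_s).
$$

The schedule is *safe for* $i$ if

$$
K_{ij}(t)\ge\log\big(1+\gamma G_j(t)\big)\qquad\text{for all }j\ne i\text{ and all }t. \tag{7}
$$

That is, the evidence against each alternative must keep pace with the logarithm of the revenue that the schedule has lost under it. The constant schedule $\mu^{\mathrm x}$ is safe. Define

$$
W_i(T)=\min\{G_i(T):(\mu_1,\dots,\mu_T)\text{ is safe for }i\},\qquad W(T)=\max_iW_i(T).
$$

The minimum exists by weak compactness.

For $\alpha\ge1$, the *$\alpha$-stretch* of a schedule has the same length and entries $\mu'_n=\alpha\int_{(n-1)/\alpha}^{n/\alpha}\mu_{\lceil v\rceil}\,dv$. Since $0\le g_j\le1$, its totals satisfy

$$
K'_{ij}(n)\ge\alpha K_{ij}(\lfloor n/\alpha\rfloor),\qquad 1+G'_j(n)\le2\alpha\big(1+G_j(\lfloor n/\alpha\rfloor)\big),\qquad G'_j(n)\le\alpha G_j(n). \tag{8}
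$$

For each $i$, put $\varepsilon_i=1/(2\sqrt{1+W_i(T)})$ and $\alpha_i=(1+\varepsilon_i)/(1-\varepsilon_i)$. Let $\mu^i$ be the $\alpha_i$-stretch of a schedule attaining $W_i(T)$, with totals $G^i_j$ and $K^i_{ij}$. Set

$$
\theta_{ij}(n)=\psi\big(G^i_j(n)\big),\qquad \psi(z)=\log(1+z)+2\log\big(1+\log(1+z)\big).
$$

The *scheduled LRT policy* keeps counters $n_i$, initially zero. At time $t$ it acts as follows.

1. Model $i$ *passes* if $L_{ij}(t-1)\ge\theta_{ij}(n_i+1)$ for all $j\ne i$.
2. If some model passes, take the smallest such $i$, draw $p_t$ from $\mu^i_{n_i+1}$, and increase $n_i$ by one.
3. If no model passes, explore by drawing $p_t$ from $\mu^{\mathrm x}$.

**Theorem 3.** *The following hold for every family of Section II.*

*(a) The scheduled LRT policy satisfies, for all $i$ simultaneously,*

$$
\Delta_i(T)\le W_i(T)+C\sqrt{1+W_i(T)} .
$$

*(b) Every policy satisfies, for all $i$,*

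$$
\Delta_i(T)\ge W_i(T)-C\sqrt{1+W_i(T)}-C\log\Big(1+\sum_{j\ne i}\Delta_j(T)\Big).
$$

*(c) $|\Delta^*(T)-W(T)|\le C\sqrt{1+W(T)}$. For every fixed prior $q$ of full support, the optimal Bayesian regret is $\sum_iq_iW_i(T)+O(\sqrt{1+W(T)})$.*

*(d) Bounded regret is achievable if and only if $\sup_TW(T)<\infty$.*

*Proof.* See Appendix A. ∎

### B. The Integral Test

The loss under a rival grows linearly in time, which lets us replace (7) by linear constraints. Let $n=\lceil\log T\rceil$. Taking the infimum over finite nonnegative measures $\nu_1,\dots,\nu_n$, define

$$
V_i(T)=\inf\Big\{\sum_{k=1}^n\int(g_i+e^{-k})\,d\nu_k\ :\ \sum_{m=1}^kI_{ij}(\nu_m)\ge k\ \text{ for all }k\le n,\ j\in B_i\Big\}. \tag{9}
$$

With one stage and without the charge $e^{-k}$, this is the program of [5] and [10].

**Theorem 4.** *With empty maxima and sums read as zero, the following hold for every $i$.*

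*(a) $\max_{j\in B_i}J_{ij}(T)-C\le V_i(T)\le\sum_{j\in B_i}J_{ij}(T)+C$.*

*(b) $W_i(T)\ge V_i(T)-C\sqrt{1+V_i(T)}$.*

*(c) If $i$ has no twin or no rival, then $W_i(T)\le V_i(T)+C\log(2+V_i(T))$.*

*Consequently, if no model has both a rival and a twin, then $\Delta^*(T)=V(T)+O(\sqrt{1+V(T)})$ with $V=\max_iV_i$, and bounded regret is achievable if and only if*

$$
\int_0^1\frac{c_{ij}(x)}{x}\,dx<\infty\qquad\text{for all }i\text{ and all }j\in B_i. \tag{10}
$$

*Condition (10) is necessary for bounded regret in every family.*

*Proof.* Parts (a)–(c) are proved in Appendix B. The remaining statements follow from them and Theorem 3. ∎

For a model with a single rival $j$, part (a) gives $V_i=J_{ij}+O(1)$.

## VI. Examples

In the explicit families below, $\mathcal P=[0.4,0.6]$ and $z=p-1/2$. All their demand curves are decreasing and continuously differentiable. We use the fact that $I_{ij}\asymp(\rho_i-\rho_j)^2$.

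**Example 1: bounded regret despite a rival.** Suppose $\mathcal P$ is an interval, $O_i=\{p_i^*\}$, and $j$ is a rival of $i$. Suppose that, near $p_i^*$,

$$
g_i(p)\asymp|p-p_i^*|^a,\qquad |\rho_i(p)-\rho_j(p)|\asymp|p-p_i^*|^b .
$$

If $a\le2b$, then $c_{ij}(0+)>0$ and $J_{ij}(T)\sim c_{ij}(0+)\log T$. If $a>2b$, a price at distance $x^{1/a}$ gives $c_{ij}(x)\le Cx^{1-2b/a}$ for small $x$, so the integral converges.

For instance, let $\rho_0(p)=(1/4-z^4)/p$ and $\rho_1(p)=\rho_0(p)-z/2$. The curves cross at $p_0^*=1/2$. Model 1 is a rival, since its revenue has nonzero slope there. Here $a=4$ and $b=1$, so bounded regret is achievable.

In this family the LRT policy of [4] has linear regret under $\rho_1$, because a negative log-likelihood ratio leaves it at $1/2$ forever. By Theorem 2, restricting the seller to any finite menu that contains $p_0^*$ and $p_1^*$ makes the minimax regret logarithmic.

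**Example 2: intermediate rates.** Let $\varphi:[0,\infty)\to(0,1]$ be continuous and nonincreasing, with $\varphi(s)\to0$ and $\Phi(S)=\int_0^S\varphi\to\infty$. Put

$$
g_0(p)=\int_0^{z^2}\varphi\big(\log\tfrac1v\big)\,dv,\qquad \rho_0(p)=\frac{1/4-g_0(p)}{p},\qquad \rho_1(p)=\rho_0(p)-\frac z{\sqrt2}.
$$

Model 1 is again a rival of model 0. We claim that

$$
\Delta^*(T)\sim\Phi(\log T).
$$

We have $z^2\le I\le Cz^2$, and $I\sim z^2$ as $z\to0$. Also $g_0/z^2=\bar\varphi(\log z^{-2})$, where $\bar\varphi(s)=\int_0^\infty\varphi(s+v)e^{-v}dv$. The function $\bar\varphi$ is nonincreasing, is at most $\varphi$, and satisfies $\int_0^S\bar\varphi\ge\Phi(S)-1$.

Fix $\lambda\in(0,1)$. For large $s$, the choice $z^2=e^{-\lambda s}$ gives $c(e^{-s})\le\varphi(\lambda s)+e^{-(1-\lambda)s}$. Hence $J(T)\le\Phi(\log T)/\lambda+O(1)$.

Conversely, a minimizer for $c(e^{-s})$ has $I\ge e^{-s}/c(1)$, and thus $z^2\ge e^{-s-C}$. It also has $z\to0$, because $c(e^{-s})\to0$. Therefore $c(e^{-s})\ge(1-o(1))\bar\varphi(s+C)$. Integrating, and letting $\lambda\to1$ in the upper bound, gives $J(T)\sim\Phi(\log T)$. Theorem 2 proves the claim.

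Suitable choices of $\varphi$ give the order $(\log T)^a$ for any $0<a<1$, and any fixed iterate of the logarithm.

**Example 3: the condition on twins is needed in the integral test.** Let $(g_0,g_1)=(|z|^3,z^2)$ for $z\ge0$, and $(g_0,g_1)=(z^2,|z|^3)$ for $z<0$. Put $\rho_i=(1/4-g_i)/p$ for $i=0,1$, and $\rho_2=\rho_0-z/2$.

Models 0 and 1 are twins. Model 2 is a rival of both and has no rival itself. Both $I_{02}$ and $I_{12}$ lie between $z^2/8$ and $Cz^2$. Thus $c_{02}(x)$ and $c_{12}(x)$ are $O(x^{1/3})$, and (10) holds. Nevertheless $\Delta^*(T)\asymp\log\log T$.

For the lower bound, take a schedule attaining $w=W_0(T)$. We may assume $w\le\eta T/2$. Since $I_{02}\le C(g_0+g_1)$ and $I_{01}\le Cz^4\le Cg_0$, (4) and (7) give

$$
C\big(w+G_1(T)\big)\ge\log(\gamma\eta T/2),\qquad Cw\ge\log\big(1+\gamma G_1(T)\big).
$$

Together these force $w\ge(\log\log T)/C$ for large $T$.

For the upper bound, the prices $z_t=\min\{0.1,3/\sqrt t\}$ give $G_0(T)\le C$, $G_1(T)\le C\log T$ and $K_{02}(t)\ge\log(1+t)-C$. Lemma 2 of Appendix A, with $\alpha=1$ and $b=\log\log T+C$, gives $W_0(T)=O(\log\log T)$. The prices $-z_t$ do the same for $W_1$, and $W_2$ is bounded by Theorem 4(c). Theorem 3 completes the argument.

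## VII. Conclusion

For a finite family of demand curves, a deterministic program decides whether bounded regret is achievable. When it is not, the same program gives the optimal regret with its leading constant. Unless some model has both a rival and a twin, the criterion is the integral test (10).

The policies given here use the whole demand curves, and they use the horizon when regret is unbounded. The constants in the error terms depend on the family. In particular, our results do not identify the smallest possible value of a bounded regret.

## Appendix A: Proof of Theorem 3

The first lemma turns a nearly safe schedule into a safe one.

**Lemma 2.** *Let $1\le\alpha\le2$ and $b\ge0$. Suppose a schedule of length $T$ satisfies $\alpha K_{ij}(t)\ge\log(1+G_j(t))-b$ for all $j\ne i$ and $t\le T$. Then $W_i(T)\le\alpha G_i(T)+C(1+b)$.*

*Proof.* Put $b'=b+\log4$. By (8), the $\alpha$-stretch satisfies $K'_{ij}(n)\ge\log(1+G'_j(n))-b'$. Place $m=\lceil(2b'+1)/\gamma\rceil$ copies of $\mu^{\mathrm x}$ before it, and truncate to length $T$.

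Condition (7) holds up to time $m$. Since $\log(1+z)\le(1+z)/2$, we have $\gamma m-b'\ge\log(1+\gamma m)$. The information against $j$ at time $m+n$ is therefore at least

$$
\log(1+\gamma m)+\log\big(1+G'_j(n)\big)\ge\log\big(1+\gamma(m+G'_j(n))\big).
$$

So the new schedule is safe. Its cost is at most $m+\alpha G_i(T)$. ∎

The second lemma compares the log-likelihood ratio with its accumulated drift. Suppose $p_t$ is drawn from a distribution $\lambda_t$ determined by the past. By counting $p_t$ as part of the past, we may also take $\lambda_t$ to be the point mass at $p_t$.

**Lemma 3.** *Let $0<\varepsilon\le1$, let $\widehat K_{ij}(t)=\sum_{s\le t}I_{ij}(\lambda_s)$, and define*

$$
M^\pm=\max_{j\ne i}\ \sup_{t\ge0}\Big[\pm\big(L_{ij}(t)-\widehat K_{ij}(t)\big)-\varepsilon\widehat K_{ij}(t)\Big]\ge0 .
$$

*Then $\mathbb E_iM^\pm\le N\sigma/\varepsilon$.*

*Proof.* Put $u=\varepsilon/\sigma$. By (3) and the bound $e^z\le1+z+z^2$ for $|z|\le1$, an increment $Z$ satisfies

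$$
\mathbb E_i[e^{\pm uZ}\mid\text{past}]\le\exp\{u(\pm1+\varepsilon)I_{ij}(\lambda_t)\}.
$$

Hence the exponential of $u$ times the bracketed process is a supermartingale starting at 1. By Ville's inequality, for each $j$ the supremum exceeds $m$ with probability at most $e^{-um}$. Integrate over $m\ge0$ and sum over $j$. ∎

*Proof of (a).* Let $i$ be the true model, and write $\varepsilon=\varepsilon_i\le1/2$. Then $\alpha_i\le1+4\varepsilon\le3$. There are three kinds of rounds.

*Rounds that use $\mu^i$.* Each entry is used at most once, with a fresh draw of the price. By (8), the expected loss is at most $G^i_i(T)\le(1+4\varepsilon)W_i(T)$.

*Rounds that use $\mu^h$ with $h\ne i$.* Entry $n$ is used only if $L_{hi}$ has reached $\theta_{hi}(n)$. Since $e^{L_{hi}}$ is a martingale under model $i$, this has probability at most $e^{-\theta_{hi}(n)}$. As $\psi$ is increasing, the expected loss is at most

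$$
\sum_n\big(G^h_i(n)-G^h_i(n-1)\big)e^{-\psi(G^h_i(n))}\le\int_0^\infty e^{-\psi(z)}dz=1 .
$$

All such $h$ together contribute at most $N-1$.

*Exploration rounds.* Use (7), (8), and $G^i_j(n+1)\le G^i_j(n)+1$. For $0\le n<T$ they give

$$
(1-\varepsilon)K^i_{ij}(n)\ge(1+\varepsilon)\log\frac{\gamma\,(1+G^i_j(n+1))}{12}.
$$

Since $2\log(1+v)\le\varepsilon v+2\log(2/\varepsilon)$ for $v\ge0$, it follows that

$$
\theta_{ij}(n+1)\le(1-\varepsilon)K^i_{ij}(n)+C/\varepsilon. \tag{11}
$$

Suppose round $t$ explores, and $m$ earlier rounds have explored. Then model $i$ fails its test against some $j$. Apply Lemma 3 with $\lambda_s$ the distribution that the policy uses at time $s$. Since $\widehat K_{ij}(t-1)\ge K^i_{ij}(n_i)+\gamma m$,

$$
(1-\varepsilon)\big(K^i_{ij}(n_i)+\gamma m\big)-M^-\le L_{ij}(t-1)<\theta_{ij}(n_i+1).
$$

By (11), $m\le2(M^-+C/\varepsilon)/\gamma$. The expected number of exploration rounds is thus at most $C/\varepsilon$, and each loses at most 1.

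Adding the three contributions gives

$$
\Delta_i(T)\le(1+4\varepsilon)W_i(T)+C/\varepsilon, \tag{12}
$$

and the choice of $\varepsilon_i$ proves (a).

*Proof of (b).* Take any policy and $0<\varepsilon\le1$. Regard the realized prices as a schedule of point masses, with random totals $G_j$ and $K_{ij}$. Define $M^+$ as in Lemma 3 for these point masses, and put

$$
S=\sum_{j\ne i}\sum_{t=1}^Te^{-L_{ij}(t-1)}g_j(p_t).
$$

By (2), $\mathbb E_iS=\sum_{j\ne i}\Delta_j(T)$. For $s\le t$ we have $L_{ij}(s-1)\le(1+\varepsilon)K_{ij}(t)+M^+$, and the right side is nonnegative. Therefore

$$
1+G_j(t)\le(1+S)\exp\{(1+\varepsilon)K_{ij}(t)+M^+\}.
$$

On every sample path, Lemma 2 thus applies with $\alpha=1+\varepsilon$ and $b=M^++\log(1+S)$. Take expectations of its conclusion, and use Lemma 3 and Jensen's inequality:

$$
W_i(T)\le(1+\varepsilon)\Delta_i(T)+C/\varepsilon+C\log\Big(1+\sum_{j\ne i}\Delta_j(T)\Big).
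$$

The choice $\varepsilon=1/\sqrt{1+W_i(T)}$ proves (b).

*Proof of (c).* The upper bounds follow from (a). By (a), a policy within 1 of the minimax optimum has $\Delta_j(T)\le C(1+W(T))$ for all $j$. The same holds for the Bayesian optimum, with a constant that depends on $q$. For such policies the logarithm in (b) is $O(\sqrt{1+W(T)})$, which gives the lower bounds.

*Proof of (d).* Necessity follows from (b). Conversely, suppose $W_i(T)\le w$ for all $i$ and $T$. A diagonal argument gives a sequence of horizons along which each entry of the minimizing schedules converges weakly. By continuity, the limit is an infinite schedule that is safe for $i$ and has $G_i(t)\le w$ for all $t$.

Run the scheduled LRT policy with these schedules and $\varepsilon_i=1/2$. It does not depend on $T$, and the proof of (12) gives $\Delta_i(T)\le3w+C$ for all $i$ and $T$. ∎

## Appendix B: Proof of Theorem 4

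*Proof of (a).* Fix $j\in B_i$ and put $c_k=c_{ij}(e^{-k})$. This sequence is nonincreasing, and $|\sum_{k\le n}c_k-J_{ij}(T)|\le C$. Any feasible point of (9) has cost at least $\sum_kc_kI_{ij}(\nu_k)$. By summation by parts and the constraints, this is at least $\sum_kc_k$.

For the upper bound, let $p_{jk}$ attain $c_{ij}(e^{-k})$. Let $\nu_k$ be the sum over $j\in B_i$ of a mass $1/I_{ij}(p_{jk})$ at $p_{jk}$. This is feasible and costs $\sum_{j\in B_i}\sum_kc_{ij}(e^{-k})$.

*Proof of (b).* Let $(\mu_t)$ attain $w=W_i(T)$, and let $0<\varepsilon\le1$. For $y\ge0$ put

$$
\tau(y)=\Big\lceil\frac{w+e^y/\gamma}{\eta}\Big\rceil,\qquad s=1+\Big\lceil\log\Big(1+\frac{w+1/\gamma}{\eta}\Big)\Big\rceil ,
$$

so that $\tau(y)\le e^{s-1+y}$. For $j\in B_i$, (4) gives $G_j(t)\ge\eta t-w$. By (7), $K_{ij}(\tau(y))\ge y$ whenever $\tau(y)\le T$.

For $k\le\min\{s,n\}$ take $\nu_k=\mu^{\mathrm x}/\gamma$. Put $t_s=0$, and for $s<k\le n$ take

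$$
t_k=\tau\Big(\frac{k-s}{1+\varepsilon}\Big),\qquad \nu_k=(1+\varepsilon)\sum_{t_{k-1}<t\le t_k}\mu_t .
$$

Here $t_k\le e^{k-1}\le T$. The information against a rival through stage $k>s$ is at least $s+(1+\varepsilon)K_{ij}(t_k)\ge k$, so these measures are feasible.

For $k>s$ we have $e^{-k}\nu_k(\mathcal P)\le2e^{-k}t_k\le e^{-\varepsilon(k-s)/2}$. Therefore

$$
V_i(T)\le2s/\gamma+(1+\varepsilon)w+2/\varepsilon .
$$

With $\varepsilon=1/\sqrt{1+w}$, this gives $V_i(T)\le w+C\sqrt{1+w}$. That implies (b) when $w\le V_i(T)$, and (b) is trivial otherwise.

*Proof of (c).* Choose a distribution $\omega$ on $O_i$ with $I_{ij}(\omega)>0$ for every $j\ne i$ that is not hidden at $i$. If every entry of a schedule dominates $\omega/2$, then for these $j$,

$$
K_{ij}(t)\ge tI_{ij}(\omega)/2\ge\log(1+t)-C\ge\log(1+G_j(t))-C. \tag{13}
$$

Suppose $i$ has no rival. The constant schedule $\omega$ has $G_i=0$, and $G_j=0$ for every twin $j$. By (13) and Lemma 2, $W_i(T)\le C$.

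Suppose instead that $i$ has no twin. Take feasible measures $\nu_k$ of cost at most $v=V_i(T)+1$. Then $\nu_k(\mathcal P)\le ve^k$. Form a schedule whose $k$-th block consists of $m_k=\lceil2ve^k\rceil$ copies of

$$
\frac{\nu_k+(m_k-\nu_k(\mathcal P))\,\omega}{m_k}.
$$

The total length is at least $e^n\ge T$, and we truncate to $T$. Then $G_i(T)\le v$, and (13) holds.

For $t$ in block $k$ we have $1+t\le6ve^k$. So for each rival $j$,

$$
K_{ij}(t)\ge k-1\ge\log(1+G_j(t))-1-\log(6v).
$$

Lemma 2 with $\alpha=1$ and $b=C+\log v$ gives $W_i(T)\le v+C(1+\log v)$. ∎
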